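\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oprocend}{\hfill$\bullet$}

\title{Sharp epidemic thresholds for non-Markovian spreading\\
on truncated power-law trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-field theory predicts that the course of an infection affects the epidemic
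threshold only through its mean total infectivity. We test this prediction on
the exact stochastic process. The contact graph is the supercritical
Galton--Watson tree that arises as the local limit of a random network with
degree distribution of order $k^{-\tau}e^{-k/\kappa}$, and the cutoff $\kappa$
tends to infinity. Infections follow a bounded random infectivity profile whose
duration has finite variance, and which can be arbitrarily short while staying,
on average, near its lowest level. This covers recurrent $SI^*V^*$ models with
identical nodes and no vaccination, and SIS models with gamma, Weibull or
log-normal infectious periods. For $2<\tau<5/2$ we prove that the prediction is
asymptotically correct. For $\tau>5/2$ it is false. With constant infectivity
and infectious period $T$, the threshold is asymptotic to
$\sqrt{\log\kappa/(\E[T^2]\,\kappa\log\nu)}$, where $\nu$ is the mean excess
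degree, so the mean of $T$ drops out. We obtain the corresponding constant
whenever every stage is contagious. When there is a non-contagious latent or
immune stage, however brief, we show that the threshold is of strictly larger
order.
\end{abstract}

\section{Introduction}

The stages of a real infection rarely last for exponentially distributed times.
Nowzari, Ogura, Preciado and Pappas~\cite{NOPP} introduced the $SI^*V^*$ model
to bring such stages into network epidemiology. Each node runs a Markov chain
with any number of states, so its waiting times can approximate any
distribution. They then analyzed the mean-field equations of the model. For
identical nodes without vaccination, their stability condition depends on the
chain through a single number, the mean total infectivity of one infection. At
this level of description the shapes of the distributions have no effect on the
threshold.

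This leaves a basic question. Do the shapes affect the threshold of the
stochastic process itself, and if so, which of their features must a model get
right? We study this question for power laws with an exponential cutoff, a
standard description of heterogeneous contact networks~\cite{Newman}. We work on
the limiting tree and let the cutoff grow. The answer changes at the degree
exponent $5/2$.

\subsection*{Literature review}

Dependence on means alone was derived for the mean-field SIS model
in~\cite{CBM}. Reductions of non-Markovian spreading to Markovian spreading,
and their limitations, are studied by approximation and simulation
in~\cite{SGB,FCTL}. In a homogeneously mixing population, even the exact mean
duration of an SIS epidemic depends on the infectious period only through its
mean~\cite{BBN}. Sufficient conditions for extinction of the exact process with
phase-type times are given in~\cite{OP}.

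More is known for the Markovian SIS model, or contact process. Its threshold
vanishes on power-law random graphs~\cite{CD}. On a Galton--Watson tree it is
positive exactly when the offspring law has an exponential
moment~\cite{HD1,BNNS}, and it is asymptotic to the reciprocal of the mean when
that law is concentrated around a large mean~\cite{NNS}. Sharp results on local
survival on periodic trees appear in~\cite{HD2}; see also~\cite{Fernley}. The
exponent $5/2$ is known to separate collective spreading from spreading
sustained by hubs~\cite{CPS,MVY}, and reinfection between distant hubs is
proposed in~\cite{BCPS} as the mechanism that sets the threshold. Temporary
immunity shortens survival on a star from exponential to
polynomial~\cite{FGKKP}, but does not restore a positive threshold on pure power
laws~\cite{HDM}. We know of no published sharp asymptotics for the threshold on
truncated power-law trees, even for the contact process.

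\subsection*{Statement of contributions}

Our result is Theorem~\ref{th:main}, which holds under
assumptions~(A1)--(A2) of Section~\ref{se:model}. First, for degree exponents in
$(2,5/2)$ it identifies the threshold asymptotically and confirms that only the
mean total infectivity matters. Second, for exponents above $5/2$ and infections
that are contagious throughout, it identifies the threshold in terms of a
different quantity. This is the lowest infectivity multiplied by the first
moment in time of the infectivity profile. For the SIS model it is half the
second moment of the infectious period. Third, in the same range, a
non-contagious stage raises the threshold by an unbounded factor. We do not
determine the order of the threshold in this third case, and we do not treat the
exponent $5/2$ itself.

The process is in general not monotone, so the usual couplings are unavailable.
For extinction we dominate it by an oriented percolation model that keeps the
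exponential lifetime of a hub to leading order. We analyze that model by a
recursion over subtrees, an idea taken from~\cite{BNNS}. The basic recursion
there charges a node of degree $d$ a factor $e^{O(\lambda d)}$, where $\lambda$
is the infection rate. Ours charges $e^{O(\lambda^2d)}$ with the optimal
constant, and we close it with fractional moments, a device familiar
from~\cite{AM}. For survival we pass the infection along a sequence of hubs, as
in~\cite{Pemantle,CD,HD1}, using estimates that hold whatever the rest of the
network does.

\subsection*{Organization}

Section~\ref{se:prelim} collects three elementary facts.
Section~\ref{se:model} defines the process and states the main theorem.
Sections~\ref{se:ext} and~\ref{se:surv} prove its two halves.
Section~\ref{se:phase} draws consequences for phase-type modeling, and
Section~\ref{se:concl} concludes.

\section{Preliminaries}\label{se:prelim}

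We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if the ratio stays between two
positive constants.

\paragraph*{Random trees}
Fix $\tau>2$ and a probability distribution $(q_k)_{k\ge1}$ with
$q_k\asymp k^{-\tau}$ for large $k$. The degree distribution with cutoff
$\kappa\ge1$ is proportional to $q_ke^{-k/\kappa}$. The root $o$ of the random
tree $\TT$ has this number of children. Every other node independently has $D$
children, where
\[
\P(D=k-1)\ \propto\ k\,q_k\,e^{-k/\kappa}.
\]
This tree is the local limit of the configuration model with the given degree
distribution. We put $\nu=\E D$ and assume that $\lim_{\kappa\to\infty}\nu>1$,
which is automatic for $\tau\le3$.

\begin{lemma}[Degree estimates]\label{le:degree}
Fix $\alpha\in(0,1)$ and let $\kappa\to\infty$. The laws of $D$ are tight, and
$\E[De^{\alpha D/\kappa}]=O(\nu)$. Moreover:
\begin{enumerate}
\item if $\tau<3$, then $\nu\asymp\kappa^{3-\tau}$ and
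$\E[D^2e^{\alpha D/\kappa}]=O(\nu\kappa)$;
\item if $\tau=3$, then $\nu\asymp\log\kappa$;
\item if $\tau>3$, then $\nu$ has a finite limit, and the variables
$De^{\alpha D/\kappa}$ are uniformly integrable with mean $\nu+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The normalizing constant tends to $\sum_k kq_k<\infty$, which gives tightness.
For $\tau\le3$, compare the sums with integrals. For $\tau>3$, their terms are
dominated by a multiple of the summable sequence $k^2q_k$.
\end{proof}

A \emph{renewal set} is the set of partial sums of i.i.d.\ positive integer
gaps. The next statement follows from the renewal
theorem~\cite[Ch.~XIII]{Feller}.

\begin{lemma}[Renewal sets]\label{le:renewal}
If the gaps have mean $\mu\le\infty$ and equal $1$ with positive probability,
then the probability that $k$ belongs to the set tends to $1/\mu$. The
intersection of finitely many independent sets of this kind is a renewal set
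whose mean gap is the product of their mean gaps.
\end{lemma}

In a directed graph, the \emph{cluster} of a set of sites consists of all sites
and edges that can be reached from it.

\begin{lemma}[Resampling]\label{le:resample}
Let $\Gamma$ be a countable random directed graph whose sites have independent
out-neighborhoods. Consider a procedure that repeatedly selects a site, using
only its past observations, and draws a fresh sample of that site's
out-neighborhood. A site may be selected more than once. The procedure can be
coupled with $\Gamma$ so that, whenever all sampled edges end at sampled sites,
the cluster in $\Gamma$ of the sampled sites contains only sampled sites and
sampled edges.
\end{lemma}
\begin{proof}
Give each site its first sample, or an independent sample if it is never
selected. Each site is selected before its value is observed, so the resulting
graph has the law of $\Gamma$. The containment follows by induction along paths.
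\end{proof}

\section{Model description}\label{se:model}

As in models with varying infectivity~\cite{FPP}, we describe an infection by a
random \emph{profile} $(T,b)$. Here $T>0$ is the time until the node is
susceptible again. The measurable function $b:[0,\infty)\to[0,1]$ gives the
infectivity at each age of the infection, and vanishes on $[T,\infty)$. We call
the node \emph{infected} for the whole time $T$.

Each infection draws an independent profile. At age $t$ the node contacts each
neighbor independently at rate $\lambda b(t)$. A contact infects a susceptible
neighbor and has no effect on an infected one. At time $0$ the root is newly
infected and all other nodes are susceptible. Since $\nu<\infty$ and the rates
are bounded, finitely many nodes are reached in finite time.

The law of the profile does not depend on $\kappa$, and we assume the following.
\begin{itemize}
\item[(A1)] $\E T^2<\infty$ and $\E\int_0^\infty b(t)\,dt>0$.
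\item[(A2)] There is $b_*\in[0,1]$ such that almost surely $b\ge b_*$ on
$[0,T)$, and for every $\eta>0$,
\[
\P\Big(T\le\eta,\ \int_0^T b(t)\,dt\le(b_*+\eta)T\Big)>0.
\]
\end{itemize}
Two constants will describe the threshold:
\begin{equation}\label{eq:AB}
B=\E\int_0^\infty b(t)\,dt,\qquad A=b_*\,\E\int_0^\infty t\,b(t)\,dt.
\end{equation}

For the SIS model, $b=1$ on $[0,T)$, so $B=\E T$ and $A=\E T^2/2$.
Assumption~(A2) then says that $\P(T\le\eta)>0$ for all $\eta>0$. Gamma,
Weibull, log-normal and phase-type laws satisfy both assumptions.

Next consider an $SI^*V^*$ model~\cite{NOPP} with identical nodes and no
vaccination of susceptible nodes. We also allow the vigilant class to be empty,
with recovery leading directly to $S$. Suppose the model is \emph{recurrent},
meaning that every state can be reached from $I^1$ and can lead back to $S$.
Let $G$ be the subgenerator on the non-susceptible states. Let
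$\lambda\mathbf b\ne0$ be the vector of their infection rates, scaled so that
$\mathbf b\le1$, with zeros at the vigilant states. Then (A1) holds. So does
(A2) with $b_*=\min_k\mathbf b_k$, because the chain can return to $S$ quickly
while spending nearly all of that time in a minimizing state. In this case
\begin{equation}\label{eq:matrix}
B=-e_1^TG^{-1}\mathbf b,\qquad A=(\min_k\mathbf b_k)\,e_1^TG^{-2}\mathbf b.
\end{equation}

We say that the epidemic \emph{survives} if, with positive probability over the
tree and the process, infinitely many nodes are eventually infected. Otherwise
it \emph{dies out}. We do not assume that survival is monotone in $\lambda$, so
we define two thresholds,
\[
\lambda_-=\inf\{\lambda:\text{it survives}\},\qquad
\lambda_+=\sup\{\lambda:\text{it dies out}\}.
\]

\begin{theorem}[Sharp thresholds]\label{th:main}
Assume \textup{(A1)--(A2)}, let $\kappa\to\infty$, and put
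$s_\kappa=\sqrt{\log\kappa/(\kappa\log\nu)}$.
\begin{enumerate}
\item If $2<\tau<5/2$, then $\lambda_-\sim\lambda_+\sim1/(B\nu)$.
\item If $\tau>5/2$ and $b_*>0$, then
$\lambda_-\sim\lambda_+\sim s_\kappa/\sqrt{2A}$.
\item If $\tau>5/2$ and $b_*=0$, then $\lambda_-/s_\kappa\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\lambda_-\le\lambda_+$, this follows from Theorems~\ref{th:ext}
and~\ref{th:surv} below.
\end{proof}

The following picture explains (ii), and is not used in the proofs. Suppose a
hub of degree $d$ spends a long time at its lowest infectivity and then
recovers. The neighbors it has infected will contact it about $A\lambda^2d$ more
times. It escapes all these contacts with probability about $e^{-A\lambda^2d}$,
so it keeps the infection for a time about $e^{A\lambda^2d}$. The nearest
comparable hub is at distance $\ell\approx d/(\kappa\log\nu)$, and reaching it
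takes about $\lambda^{-\ell}$ attempts. Equating the two quantities gives (ii).

\section{Extinction analysis}\label{se:ext}

Fix $\eps\in(0,1)$. Until the proof of Theorem~\ref{th:ext}, the letter $C$
denotes constants that depend only on $\eps$ and the law of the profile. We
assume that $\lambda$ is below a small constant of the same kind.

\subsection*{A dominating percolation model}

Choose small $\eta,h\in(0,1)$, and put $p=\lambda h$ and $Q=\lceil1/h\rceil$.
We call $[nh,(n+1)h)$ \emph{slot} $n$. For each node $v$ and slot
$n\in\mathbb Z$, draw a \emph{list} of independent profiles, stopping when their
durations first add up to at least $h$. The infections of $v$ that begin in slot
$n$ use this list in order, and they never need a further profile. For each
ordered pair of neighbors $(v,u)$ and each slot, take an independent unit-rate
Poisson process on $[0,p]$. Node $v$ contacts $u$ whenever $\lambda$ times its
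infectivity, integrated from the start of the slot, passes a point of this
process. This constructs the epidemic.

Call a list \emph{low} if all its profiles satisfy $T\le\eta h$ and
$\int b\le(b_*+\eta)T$. By (A2) and $T>0$, this has positive probability. To each
list we assign an integer $L\ge1$ and levels $w_0,\dots,w_L$, all rounded up to
multiples of $1/Q$.
\begin{itemize}
\item A low list has $L=1$ and $w_0=w_1=w_*$, where $w_*$ is
$\min(1,b_*+5\eta)$ rounded up.
\item Any other list has $L=\lfloor T^*/h\rfloor+1$, where $T^*$ is its longest
duration. Its levels equal $1$, with one exception. If it consists of a single
profile and $1\le j\le L-2$, then
\[
w_j=\sup_{0\le x\le h}\frac1h\int_{jh-x}^{(j+1)h-x}b(t)\,dt.
\]
\end{itemize}
If $v$ is infected during part of slot $k$, then its average infectivity in that
slot is at most the level $w_{k-n}$ of some list $(v,n)$ that was used. Indeed,
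suppose the slot meets an infection from a list that is not low. Then either
the corresponding level is $1$, or this infection fills the slot. Otherwise the
infections that meet the slot have total duration at most $(1+2\eta)h$, so the
average is at most $(b_*+\eta)(1+2\eta)\le b_*+5\eta$.

As $h\to0$ we have $h\,\E\sum_jw_j\to B$ and
$h^2\,\E\sum_j(j+1)w_j\to\E\int tb(t)\,dt$. For lists with one profile this is
Lebesgue's differentiation theorem together with dominated convergence. The
other lists contribute $o(1)$: they have probability $\P(T<h)\to0$, and their
$T^*$ has conditional second moment at most $\E T^2/\P(T\ge h)$. We can therefore
fix $\eta$, then $h$, and then an integer $K$, so that
\begin{equation}\label{eq:levels}
h\,\E\sum_jw_j\le(1+\eps)B,\qquad
w_*h^2\,\E\sum_j(j+1)w_j\le A+\eps,\qquad
h^2\,\E\sum_{j\ge K}(j+1)w_j\le\eps.
\end{equation}

We now form a directed graph with \emph{start sites} $(v,n)$ and
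\emph{emitters} $(v,n,i)$, $1\le i\le Q$. The start site $(v,n)$ points to
$(v,n+j,i)$ for $0\le j\le L$ and $i\le Qw_j$, according to its list. The emitter
$(v,n,i)$ points to $(u,n)$ if the Poisson process of $(v,u)$ in slot $n$ has a
point in $((i-1)p/Q,ip/Q]$. These last edges are independent, and each has
probability at most $p/Q$. By induction on the infections, if $v$ becomes
infected in slot $n$, then $(v,n)$ lies in the cluster of $(o,0)$.

\subsection*{A recursion on finite trees}

Fix a deterministic finite tree, cut off at depth $N$. Its nodes at depth $N$
are the \emph{targets}. All clusters of finite sets are almost surely finite. To
see this, consider a slot $k$ in which no emitter has an outgoing edge, and such
that no start site with $n<k$ has $n+L>k$. No path crosses such a slot. It has
positive probability because $\E L<\infty$ and $\P(L=1)>0$, so by ergodicity
such slots occur arbitrarily late.

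Let $\TT_v$ be the subtree rooted at $v$, and let $D_v$ be the number of children
of $v$. For the following definitions only, give the root a parent. An edge from
an emitter of the parent of $v$ to $(v,n)$ is an \emph{entry} at $n$. An edge
from an emitter $(v,n,i)$ to the parent is an \emph{exit} at $n$. We take
clusters inside $\TT_v$, recording exits without following them. We use two
kinds of cluster.
\begin{itemize}
\item A \emph{cycle} is the cluster of all entries in slots $1,\dots,k$, where
$k\ge1$ is the first integer for which this cluster has no exit at $k$ or later.
Let $\mu_v$ be the mean of $k$, and let $\pi_v$ be the mean number of targets
that the cycle meets.
\item A \emph{visit} is the cluster of $(v,0)$, or a time shift of it. It
\emph{returns} if it contains an edge from a child of $v$ to $v$. If it returns,
let $Y_v$ be one plus the last slot in which it contains an emitter of $v$.
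Otherwise let $Y_v=0$. Put $y_v=p\,\E Y_v$, and let $\rho_v$ be $p$ times the
mean number of targets that the visit meets.
\end{itemize}
The \emph{delay} $Z_v$ of the visit from $(v,0)$ is one plus the slot of its
last exit, or $0$ if it has none. A visit that does not return uses only one
list of $v$. Also, the edges to the parent are independent of the cluster.
Hence, for $m\ge0$,
\begin{equation}\label{eq:delay}
\P(Z_v>m)\le p\,\E\sum_{j\ge m}w_j+\P(Y_v>m),
\end{equation}
and
\begin{equation}\label{eq:exits}
p\,\E Z_v\le C\lambda^2+y_v,\qquad
p\,\E[\text{number of exits}]\le C\lambda^2+p\,y_v.
\end{equation}

The next lemma is the main step. From now on we write $a=(A+3\eps)\lambda^2$.

\begin{lemma}[Bound at an arbitrary node]\label{le:general}
Let $v$ have depth less than $N$. Split its children into any two sets $\cS$ and
$\cL$, and put
\[
\Theta=\exp\Big(aD_v+2\sum_{c\in\cS}y_c\Big)\prod_{c\in\cL}\mu_c.
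\]
Then
\[
\max(\mu_v-1,\,y_v)\le C\lambda\Theta,\qquad
\max(\pi_v,\rho_v)\le C\lambda\Theta
\Big(\sum_{c\in\cS}\rho_c+\sum_{c\in\cL}\frac{\pi_c}{\mu_c}\Big).
\]
In particular, by induction from the leaves, all these quantities are finite.
\end{lemma}
\begin{proof}
We use only slots $n\ge1$. Call an emitter $(v,n,i)$ \emph{admissible} if
$i\le Qw_*$, or if $n'\le n\le n'+L$ for some list $(v,n')$ that is not low.
Start sites of $v$ point only to admissible emitters.

\emph{Step 1: resampling the subtrees.}
For $c\in\cL$, explore consecutive cycles of $\TT_c$, using fresh samples for
each cycle. Their end points form a renewal set with mean gap $\mu_c$. For
$c\in\cS$, first condition on the lists of $v$ and on the entries into $c$. Then
explore a fresh visit for each entry from an admissible emitter, in order of
time. By Lemma~\ref{le:resample}, the true cluster of the entries up to the end
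of a cycle lies in the union of the cycles up to that one. Likewise, the true
cluster of the admissible entries up to any slot lies in the union of their
visits. Both statements include the exits.

A slot contains an edge between $v$ and its parent with probability at most
$2p\le1/2$. Using extra randomness, we \emph{mark} the slots independently with
probability $1/2$, so that all such slots are marked. The marks are independent
of everything inside $\TT_v$.

\emph{Step 2: cuts.}
Call $k\ge1$ a \emph{cut} if
\begin{itemize}
\item[(a)] slot $k$ is unmarked;
\item[(b)] every list $(v,n)$ with $n\le k$ that is not low has $n+L\le k$;
\item[(c)] every fresh visit started at a slot $n\le k$ has delay at most $k-n$.
\end{itemize}
Attach each visit to the slot in which it starts. Whether $k$ is a cut depends
only on the data attached to slots up to $k$. If it is a cut, those data affect
neither admissibility nor the conditions (a)--(c) at later slots. The cuts
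therefore form a renewal set, independent of the cycles. Let $\mu_0$ be its mean
gap.

Consider the event that every list $(v,n)$ with $n\le k$ that is not low has
$n+L\le k-K$. Its probability is at least
\[
\prod_{m\ge0}\P(\text{the list is low, or }L\le m-K)>0.
\]
On this event (b) holds, and in the last $K$ slots up to $k$ only the emitters
with $i\le Qw_*$ are admissible. Given the lists, each pair of an admissible
emitter and a child in $\cS$ violates (c) independently, with probability at
most $p$. By~\eqref{eq:delay} and~\eqref{eq:levels}, these probabilities add up
to at most
\[
\sum_{c\in\cS}\Big(w_*p^2\,\E\sum_j(j+1)w_j
+p^2\,\E\sum_{j\ge K}(j+1)w_j+y_c\Big)
\le(A+2\eps)\lambda^2D_v+\sum_{c\in\cS}y_c.
\]
We have $1-x\ge e^{-x/(1-p)}$ for $0\le x\le p$. Thus every $k\ge1$ is a cut
with probability at least $C^{-1}\exp(-aD_v-2\sum_{c\in\cS}y_c)$.

Let $\sigma$ be the first cut that is also the end of a cycle for every
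$c\in\cL$. A cycle has length $1$ when its first slot has no entry, so
Lemma~\ref{le:renewal} applies and gives
\begin{equation}\label{eq:sigma}
\E\sigma=\mu_0\prod_{c\in\cL}\mu_c\le C\Theta.
\end{equation}
Let $W$ be the total number of targets met by the fresh visits and cycles that
start in slots up to $\sigma$, counted with repetition. The event
$\{\sigma\ge n\}$ is independent of the samples attached to slot $n$. For
$c\in\cL$, the number of cycles up to $\sigma$ is a stopping time for the
sequence of cycles, given the other data. By Wald's identity it has mean
$\E\sigma/\mu_c$, and
\begin{equation}\label{eq:wald}
\E W\le\E\sigma\Big(\sum_{c\in\cS}\rho_c+\sum_{c\in\cL}\pi_c/\mu_c\Big).
\end{equation}

\emph{Step 3: confinement.}
A start site $(v,n)$ with $n<\sigma$ points only to admissible emitters in slots
up to $\sigma$. This follows from (b), since low lists have $L=1$. By Step~1,
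any path that goes from such an emitter into the subtree of a child can come back
to $v$ only before slot $\sigma$. Hence the cluster of
$\{(v,n):1\le n<\sigma\}$ contains no emitter of $v$ after slot $\sigma$, and it
meets at most $W$ targets.

If there is no entry into $v$ at slot $1$, the cycle of $v$ is empty and has
length $1$. Otherwise its length is at most $\sigma$ and it meets at most $W$
targets, because slot $\sigma$ carries neither an entry nor an exit. Given the
marks and all the data inside $\TT_v$, an entry at slot $1$ has probability at
most $2p$. Therefore $\mu_v-1\le2p\,\E\sigma$ and $\pi_v\le2p\,\E W$.

Finally, if slot $1$ is marked then $\sigma>1$. The visit from $(v,1)$ then has
$Y_v\le\sigma$ and meets at most $W$ targets. These two features of the visit
are independent of the mark, so $y_v\le2p\,\E\sigma$ and $\rho_v\le2p\,\E W$.
The lemma follows from~\eqref{eq:sigma} and~\eqref{eq:wald}.
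\end{proof}

\begin{lemma}[Bound at a node that is rarely reinfected]\label{le:small}
There is $s_0>0$, depending only on $\eps$ and the law of the profile, with the
following property. If $v$ has depth less than $N$ and
$\lambda^2D_v+\sum_cy_c\le s_0$, then
\[
y_v\le(1+3\eps)B\lambda\sum_cy_c+C\lambda^3D_v,\qquad
\rho_v\le(1+3\eps)B\lambda\sum_c\rho_c,
\]
where the sums run over the children of $v$.
\end{lemma}
\begin{proof}
We compare the visit of $v$ with a branching process whose individuals are start
sites of $v$. Each individual draws a fresh list and fresh edges to the
children. Each resulting entry draws a fresh visit, and each exit of that visit
is a new individual. Put
\[
m=\sum_c(C\lambda^2+py_c),\qquad \bar w=\E\sum_jw_j,
\]
with $C$ from~\eqref{eq:exits}. Given its list, an individual has at most
$m\sum_jw_j$ offspring on average. For small $s_0$ the process is subcritical,
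and its mean total size is at most $(1-m\bar w)^{-1}\le1+\eps/2$. By
Lemma~\ref{le:resample} it dominates the visit.

Let $\Sigma_Z$ be the sum of the delays of all its visits, and let $\Sigma_L$ be
the sum of $L+1$ over all its individuals. Let $R$ be the event that the first
individual has offspring. Then $Y_v\le\Sigma_Z+\Sigma_L\mathbf 1_R$, and
\begin{align*}
\E\Sigma_Z&\le(1+\eps/2)\,\bar w\sum_c(C\lambda^2+y_c),\\
\E[\Sigma_L\mathbf 1_R]&\le m\,\E(L+1)^2
+\frac{m\bar w}{1-m\bar w}\,\E(L+1)\le Cm.
\end{align*}
The mean number of targets met is at most $(1+\eps/2)\bar w\sum_c\rho_c$.
Multiply by $p$, and use $p\bar w\le(1+\eps)B\lambda$ and
$pm\le C\lambda^3D_v+\lambda^2\sum_cy_c$.
\end{proof}

We combine the two lemmas by defining
\[
(x_v,H_v)=
\begin{cases}
(e^{2y_v}-1,\ \rho_v)&\text{if }y_v\le1,\\
(\max(\mu_v-1,1),\ \pi_v)&\text{if }y_v>1,
\end{cases}
\qquad
\Pi_v=e^{aD_v}\prod_c(1+x_c),\qquad
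\Pi_v^{(c)}=\frac{\Pi_v}{1+x_c}.
\]
At a target, $x_v=0$ and $H_v\le1$.

\begin{proposition}[Recursion]\label{pr:rec}
Put $B'=(1+4\eps)B$. Every node $v$ of depth less than $N$ satisfies
\begin{align}
x_v&\le C\lambda(\Pi_v-1),\label{eq:r1}\\
H_v&\le C\lambda\sum_c\Pi_v^{(c)}H_c,\label{eq:r2}\\
x_v&\le B'\lambda\sum_cx_c+C\lambda^3D_v+C\lambda(\Pi_v-1)^2,\label{eq:r3}\\
H_v&\le\lambda\sum_c\big[B'+C\,\Pi_v^{(c)}(\Pi_v-1)\big]H_c.\label{eq:r4}
\end{align}
The probability $P_N$ that the epidemic reaches depth $N$ satisfies
\begin{equation}\label{eq:root}
P_N\le C\sum_c\Pi_o^{(c)}H_c.
\end{equation}
\end{proposition}
\begin{proof}
Apply Lemma~\ref{le:general} with $\cS=\{c:y_c\le1\}$. We have
$\Theta\le\Pi_v$. We also have $\Theta\le e^2\Pi_v^{(c)}$ for $c\in\cS$, and
$\Theta/\mu_c\le\Pi_v^{(c)}$ for $c\in\cL$. This gives~\eqref{eq:r2}. It also
gives~\eqref{eq:root}, because $P_N\le\rho_o/p$. Since
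$x_v\le\max(7y_v,\mu_v-1)$, it further gives $x_v\le C\lambda\Pi_v$.

Fix $s_1=\eps\min(s_0,1)/2$. If $\Pi_v-1>s_1$, these bounds
imply~\eqref{eq:r1}, \eqref{eq:r3} and~\eqref{eq:r4} after enlarging $C$.
Otherwise $aD_v+\sum_cx_c\le\Pi_v-1\le s_1$. Then every child is in $\cS$ and
has $2y_c\le x_c$, so Lemma~\ref{le:small} applies. It gives $y_v=O(\lambda)$,
and hence $H_v=\rho_v$ and $x_v=2y_v(1+O(\lambda))$. Therefore
$x_v\le B'\lambda\sum_cx_c+C\lambda^3D_v$ and $H_v\le B'\lambda\sum_cH_c$, which
again imply the three inequalities.
\end{proof}

\subsection*{Averaging over the tree}

\begin{theorem}[Sufficient condition for extinction]\label{th:ext}
Assume \textup{(A1)--(A2)} and let $\kappa\to\infty$. If $2<\tau<5/2$, then
$\liminf B\nu\lambda_-\ge1$. If $\tau>5/2$, then
$\liminf\lambda_-/s_\kappa\ge(2A)^{-1/2}$, where the right side is $\infty$ for
$A=0$.
\end{theorem}
\begin{proof}
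Apply Proposition~\ref{pr:rec} to $\TT$ cut off at depth $N$. Expectations now
refer to the tree. Given $D_v$, the pairs $(x_c,H_c)$ are i.i.d., with a law that
does not depend on $D_v$. The inequalities of the proposition remain true if we
increase $\lambda$ and $a$ on their right sides. It is therefore enough to
analyze them at the largest rate for which we claim extinction. Fix a small
$\delta>0$. All estimates below are uniform in $N$.

\emph{The case $\tau>5/2$.} Take
\[
\lambda^2=\frac{(1-\delta)s_\kappa^2}{2(A+3\eps)},\qquad
\theta=\frac{2(1+\delta)\log\nu}{\log\kappa},\qquad
\gamma=(C\lambda)^\theta,
\]
with $C$ from~\eqref{eq:r1} and~\eqref{eq:r2}. By Lemma~\ref{le:degree},
$\theta<1$ for small $\delta$ and large $\kappa$, and $\lambda\nu\to0$. We have
$\theta a=(1-\delta^2)/\kappa$. Since $\lambda=\kappa^{-1/2+o(1)}$, we also have
$\gamma=\nu^{-1-\delta+o(1)}$. Put $\alpha=1-\delta^2/2$. The quantity
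\[
r=\gamma\,\E[De^{\alpha D/\kappa}]
\]
tends to $0$ if $\tau\le3$, and to $(\lim\nu)^{-\delta}<1$ if $\tau>3$.

For $t\ge1$ let $\varphi(t)=(1-C\lambda+C\lambda t^{1/\theta})^\theta-1$. Then
$1+\varphi(t)$ is the $\ell^{1/\theta}$ norm of the vector
$((1-C\lambda)^\theta,\gamma t)$. So $\varphi$ is $\gamma$-Lipschitz, and
$\varphi(1)=0$. We claim that
\begin{equation}\label{eq:source}
\E\,\varphi(e^{\theta aD})=o(1/\kappa).
\end{equation}
On $\{aD\le1\}$ the integrand is at most
$\theta C\lambda(e^{aD}-1)\le2C\lambda D/\kappa$, and $\lambda\nu\to0$. On
$\{aD>1\}$ it is at most $\kappa^{-1}\gamma De^{\alpha D/\kappa}$. This part has
expectation $o(1/\kappa)$, because $r\to0$ if $\tau\le3$, and by uniform
integrability if $\tau>3$.

Put $m_0=\delta^2/(2\kappa)$. We show by induction from the targets that
$\E(1+x_v)^\theta\le1+m_0$ for all $v\ne o$. By~\eqref{eq:r1}
and~\eqref{eq:source},
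\begin{align*}
\E(1+x_v)^\theta-1\le\E\,\varphi(\Pi_v^\theta)
&\le\E\,\varphi(e^{\theta aD})
+\gamma\,\E\big[e^{\theta aD}\big((1+m_0)^D-1\big)\big]\\
&\le o(1/\kappa)+rm_0\le m_0.
\end{align*}
Since $t\mapsto t^\theta$ is subadditive, \eqref{eq:r2} now gives
\[
\E H_v^\theta\le\gamma\,\E\big[De^{\theta aD}(1+m_0)^{D-1}\big]\,\E H_c^\theta
\le r\,\E H_c^\theta.
\]
By~\eqref{eq:root}, $\E[P_N^\theta\mid D_o]\to0$ as $N\to\infty$. The epidemic
dies out.

\emph{The case $2<\tau<5/2$.} Take $\lambda=(1-\delta)/(B'\nu)$. By
Lemma~\ref{le:degree}, $\lambda^2\kappa\to0$. We show by induction that
$\E x_v\le M\lambda^2$ and $\E x_v^2\le\lambda^{5/2}$ for $v\ne o$, where $M$ is
a large constant. If the children satisfy these bounds, then for large $\kappa$
\[
\E[\Pi_v-1\mid D_v]\le O(\lambda^2)\,D_ve^{D_v/(4\kappa)},\qquad
\operatorname{Var}(\Pi_v\mid D_v)\le\lambda^{5/2}D_ve^{D_v/(2\kappa)}.
\]
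Hence $\E(\Pi_v-1)^2=O(\lambda^4\nu\kappa+\lambda^{5/2}\nu)=o(\lambda)$. Now
\eqref{eq:r1} gives $\E x_v^2=o(\lambda^3)$, and~\eqref{eq:r3} gives
\[
\E x_v\le(1-\delta)M\lambda^2+C\lambda^2+o(\lambda^2).
\]
Here $C$ does not depend on $M$, so the induction closes.

The same bounds give $\E\sum_c[(\Pi_v^{(c)})^2-1]=O(\lambda^2\nu\kappa)=o(\nu)$.
We also have
\[
\Pi_v^{(c)}(\Pi_v-1)\le\big[(\Pi_v^{(c)})^2-1\big]+(\Pi_v^{(c)})^2x_c,
\]
and $\Pi_v^{(c)}$ is independent of $(x_c,H_c)$ given $D_v$. Using~\eqref{eq:r4},
and then the product of~\eqref{eq:r1} and~\eqref{eq:r2}, we get
\begin{align*}
\E H_v&\le(1-\delta+o(1))\,\E H_c+O(1)\,\E[H_cx_c],\\
\E[H_vx_v]&\le O(\lambda)\big(\E H_c+\E[H_cx_c]\big).
\end{align*}
For large $\kappa$, the quantity $\E H+\lambda^{-1/2}\E[Hx]$ is thus multiplied
by at most $1-\delta/2$ at each generation. By~\eqref{eq:root},
$\E[P_N\mid D_o]\to0$, and the epidemic dies out.

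In both cases, letting $\delta$ and $\eps$ tend to $0$ completes the proof.
\end{proof}

\section{Survival analysis}\label{se:surv}

The auxiliary notation of this section is independent of that of
Section~\ref{se:ext}. We start with a bound that ignores reinfections.

\begin{lemma}[First infections]\label{le:first}
The epidemic survives if $\nu\,\E[1-e^{-\lambda\int b}]>1$.
\end{lemma}
\begin{proof}
Draw in advance the profile and the contacts of the first infection of each
node. Keep the edge to a child if that infection contacts the child. Every node
joined to the root by kept edges is eventually infected. Below the root, the
kept edges form a Galton--Watson process with the stated mean.
\end{proof}

In the next two lemmas we assume $b_*>0$ and work on a fixed tree. On each
directed edge we place \emph{arrows} at the times of a Poisson process of rate
$\lambda$ on $\mathbb R$. Each arrow carries an independent uniform label in
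$[0,1]$ and an independent profile. An arrow at a positive time infects its
endpoint, with that profile, if the endpoint is susceptible and the label is at
most the infectivity of the source. We use the filtration generated by the past
arrows, with their labels and profiles, and by the initial profile.

Let $r_v(t)$ be the remaining duration of the current infection of $v$, with
$r_v=0$ when $v$ is susceptible. Fix $h\in(0,1]$ with $\P(T\ge2h)\ge1/2$. Let
$0<\lambda'\le\min(\lambda,1)$, and put $\phi=\lambda'b_*h/8$.

\begin{lemma}[Crossing a path]\label{le:path}
Let $v_0,\dots,v_\ell$ be a path. Suppose that $r_{v_0}\ge h+u$ at a stopping
time, where $0<u\le h$. With conditional probability at least
$(u/h)\phi^\ell$, we have $r_{v_\ell}\ge h$ at some time within the next $2h\ell$
time units.
\end{lemma}
\begin{proof}
We use induction on $\ell$, the case $\ell=0$ being trivial. If
$r_{v_1}\ge h+u/2$, apply the induction hypothesis at once and use $\phi\le1/2$.
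Otherwise $v_1$ is susceptible within time $h+u/2$, and $v_0$ stays infected for
at least $u/2$ after that. During this interval of length $u/2$, node $v_1$
acquires a new infection with probability at least
$1-e^{-\lambda'b_*u/2}\ge\lambda'b_*u/4$. The first such infection lasts at least
$2h$ with probability at least $1/2$. The product of these probabilities is
$(u/h)\phi$, and we apply the induction hypothesis with $u=h$.
\end{proof}

Fix $\eps\in(0,1/10)$. By tightness, choose $\Delta$ with
$\P(D+1\le\Delta)\ge1-\eps/2$ for all $\kappa$. Choose $K$ so that
$A_K=b_*\E\int_0^Ktb(t)\,dt\ge(1-\eps)A$. Put $f=e^{-\lambda\Delta\E T}$.

\begin{lemma}[A hub relays the infection]\label{le:hub}
There is $\lambda_0>0$, depending only on $\eps$, $K$ and the law of the profile,
such that the following holds for $\lambda'\le\lambda_0$ and all sufficiently
large $d$. Suppose $v$ has at least $d$ children of degree at most $\Delta$, and
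$v'$ is at distance $\ell$ from $v$. Put $z=A_K\lambda'^2fd$, and let
$0\le t_0<t_1\le e^{(1-4\eps)z}$. The probability that $r_v\ge h$ at some time
in $[0,t_0]$, while $r_{v'}<h$ throughout $[0,t_1]$, is at most
\begin{equation}\label{eq:relay}
2e^{-h\sqrt d}+16d\,e^{-\eps z}
+(1-\phi^\ell/4)^{\lfloor(t_1-t_0)/(K+2\ell+2)\rfloor}.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: the infection stored in the children.}
Select $d$ children of degree at most $\Delta$. Add dummy arrows, which carry
profiles but infect nobody, so that each of these children receives arrows at
total rate $\lambda\Delta$. Call such a child \emph{free} at time $t$ if no arrow
into it at a time $s<t$ has $s+T>t$. A free child is susceptible. The number
$F(t)$ of free children is binomial with parameters $d$ and $f$.

A \emph{probe} is an arrow from $v$ to a free child with label at most
$b_*\lambda'/\lambda$. Probes occur at rate $\lambda'b_*F$. A probe is
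\emph{real} if it occurs at a positive time while $v$ is infected, in which case
it infects the child. Let $\tilde b=b\,\mathbf 1_{[0,K)}$. Summing over the real
probes at times $s\le t$, each with its own profile, define
\[
Y(t)=\lambda'\sum\tilde b(t-s),\qquad
Z(t)=\lambda'\sum\int_{t-s}^\infty\tilde b(u)\,du.
\]
Between real probes, $\dot Z=-Y$. The rate at which $v$ is contacted is at least
$Y$. Let $\bar Y$ and $\bar Z$ be the same sums over all probes. They are
stationary, with
\[
\E\bar Z=z,\qquad
\E\bar Y=\bar y:=\lambda'^2b_*fd\;\E\int_0^Kb(t)\,dt.
\]
The ratio $\bar y/z$ depends only on $K$ and the law of the profile. A probe
that makes a positive contribution to $\bar Z$ contributes at most $\lambda'K$
to it, and at least $\lambda'b_*$ to $\bar Y$. Therefore
\begin{equation}\label{eq:missing}
\bar Z-Z\le\frac K{b_*}(\bar Y-Y).
\end{equation}

Fix $\eta\in(0,1)$ with $3\eta\bar y\le\eps b_*z/(2K)$. Call a time
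\emph{regular} if
\[
F\ge(1-\eta)fd,\qquad\bar Y\le(1+\eta)\bar y,\qquad\bar Z\ge(1-\eps)z.
\]
Each child has at most one probe in progress. So $F$, $\bar Y/\lambda'$ and
$\bar Z/(\lambda'K)$ are sums of $d$ independent variables in $[0,1]$. Their
means are at least a constant times $\lambda'fd$, whereas $z=A_K\lambda'^2fd$.
By Chernoff's bound, for small $\lambda_0$ a fixed time is irregular with
probability at most $3e^{-z}$. We also require $\lambda_0K\le\eta$.

\emph{Step 2: a Lyapunov function.}
Consider
\[
V=\exp\big(-(1-\eps)Z-\sqrt d\,r_v\big)\le1.
\]
While $v$ is susceptible, $V$ grows at rate $(1-\eps)YV$. Node $v$ is infected at
rate at least $Y$, and this multiplies $V$ by $e^{-\sqrt d\,T}$. For large $d$
we have $\E e^{-\sqrt d\,T}\le\eps$, so the drift of $V$ is nonpositive.

While $v$ is infected, every probe is real. Using $1-e^{-x}\ge x(1-x)$, the drift
of $V$ is at most
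\[
V\Big[\sqrt d+(1-\eps)\Big(Y-(1-\eta)\frac F{fd}\,\bar y\Big)\Big].
\]
This never exceeds $2dV$. At a regular time with $Z\le(1-2\eps)z$,
inequality~\eqref{eq:missing} gives $Y\le(1+\eta)\bar y-\eps b_*z/K$. The square
bracket is then at most $\sqrt d-(1-\eps)\eps b_*z/(2K)$, which is negative for
large $d$. If instead $Z>(1-2\eps)z$, then $V\le e^{-(1-3\eps)z}$. Hence at each
time the positive part of the drift has expectation at most
$8d\,e^{-(1-3\eps)z}$.

Let $s$ be the first time at which $r_v\ge h$, so that $V(s)\le e^{-h\sqrt d}$.
By optional stopping,
\begin{equation}\label{eq:stop}
\P\big(s\le t_0,\ V\ge\tfrac12\text{ at some time in }[s,t_1]\big)
\le2e^{-h\sqrt d}+16d\,e^{-\eps z}.
\end{equation}

\emph{Step 3: repeated attempts.}
Divide $[t_0,t_1]$ into intervals of length $K+2\ell+2$. We claim that in each
interval, with conditional probability at least $\phi^\ell/4$ given the past,
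either $V\ge1/2$ or $r_{v'}\ge h$ at some time.

If $r_v\ge2h$ at the start, this follows from Lemma~\ref{le:path}. Otherwise wait
at most $2h$ until $v$ is susceptible. If $V<1/2$ at that time, then $Z>\log2$.
The children that are already infected then contact $v$ within time $K$ with
probability at least $1/2$. The next infection of $v$ lasts at least $2h$ with
probability at least $1/2$, and Lemma~\ref{le:path} applies again. This proves
the claim, which together with~\eqref{eq:stop} gives~\eqref{eq:relay}.
\end{proof}

\begin{lemma}[A sequence of hubs]\label{le:ray}
Fix $\kappa$ with $\nu>1$, and let
$\ell_j=\lceil(1+\eps)j/(\kappa\log\nu)\rceil$. For all large $j_0$, with positive
probability $\TT$ contains nodes $o=v_{j_0},v_{j_0+1},\dots$ with the following
properties. Node $v_j$ has $j$ children, at least $(1-\eps)j$ of which have
degree at most $\Delta$, and $v_{j+1}$ is a descendant of $v_j$ at distance
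$\ell_j$.
\end{lemma}
\begin{proof}
The root has $j_0$ children with positive probability. Suppose that $v_j$ has
been found and that the subtrees of its $j$ children are unexplored. The degree
condition fails with probability exponentially small in $j$.

Since $\nu>1$ and $\E D^2<\infty$, generation $\ell$ of each subtree has mean
$\nu^\ell$ and second moment $O(\nu^{2\ell})$. By the Paley--Zygmund inequality,
its size is at least $\nu^\ell/2$ with probability bounded below uniformly in
$\ell$. So, apart from another exponentially small probability, $v_j$ has at
least $\nu^{\ell_j-1}/2\ge e^{(1+\eps)j/\kappa}/(2\nu)$ descendants at distance
$\ell_j$.

Each of these descendants independently has $j+1$ children with probability
$e^{-j/\kappa}j^{-O(1)}$. Let $v_{j+1}$ be the first one that does. This choice
reveals nothing about the subtrees of its children. The failure probabilities
are summable in $j$, so their sum is below $1$ for large $j_0$.
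\end{proof}

\begin{theorem}[Sufficient condition for survival]\label{th:surv}
Assume \textup{(A1)--(A2)} and let $\kappa\to\infty$. If $2<\tau\le3$, then
$\limsup B\nu\lambda_+\le1$. If $b_*>0$, then
$\limsup\lambda_+/s_\kappa\le(2A)^{-1/2}$ for every $\tau>2$.
\end{theorem}
\begin{proof}
For $\tau\le3$ we have $\nu\to\infty$. At $\lambda=(1+\delta)/(B\nu)$ the mean
in Lemma~\ref{le:first} therefore tends to $1+\delta$. This mean increases with
$\lambda$, which proves the first statement.

Now let $b_*>0$. Decrease $\lambda_0$ so that $\lambda_0\le1$ and $f\ge1-\eps$
for $\lambda\le\lambda_0$. Take $\lambda'=\min(\lambda,\lambda_0)$ and
$g=(1-4\eps)(1-\eps)A_K\lambda'^2f$. We claim that the epidemic survives if
\begin{equation}\label{eq:criterion}
g>(1+\eps)\,\frac{\log(1/\phi)}{\kappa\log\nu}.
\end{equation}
Work on a tree as in Lemma~\ref{le:ray}. Let $E_j$ be the event that
$r_{v_j}\ge h$ at some time up to $e^{g(j-1)}$. Then $\P(E_{j_0})\ge1/2$. Apply
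Lemma~\ref{le:hub} with $d=\lceil(1-\eps)j\rceil$, $t_0=e^{g(j-1)}$ and
$t_1=e^{gj}$. It bounds $\P(E_j\setminus E_{j+1})$ by~\eqref{eq:relay},
uniformly over such trees. Under~\eqref{eq:criterion}, the product of
$\phi^{\ell_j}$ and the number of intervals grows exponentially in $j$, so these
bounds are summable. For large $j_0$ their sum is below $1/4$. All the events
$E_j$ then occur together with probability at least $1/4$, which proves the
claim.

It remains to cover every rate above the asserted threshold. Since
$\int b\ge b_*T>0$ and $\lim\nu>1$, Lemma~\ref{le:first} gives survival for all
$\lambda\ge\lambda_1$ and all large $\kappa$, where $\lambda_1$ is a constant.
For $\lambda_0\le\lambda\le\lambda_1$, both $g$ and $\phi$ are bounded below,
so~\eqref{eq:criterion} holds for large $\kappa$. Finally, let
$(1+\delta)s_\kappa/\sqrt{2A}\le\lambda\le\lambda_0$. Then
\[
g\ge(1-7\eps)(1+\delta)^2\,\frac{s_\kappa^2}2,\qquad
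\frac{\log(1/\phi)}{\kappa\log\nu}\le(1+o(1))\,\frac{s_\kappa^2}2.
\]
So~\eqref{eq:criterion} holds for large $\kappa$ if $\eps$ is small enough in
terms of $\delta$.
\end{proof}

\section{Non-exponential distributions}\label{se:phase}

We now use Theorem~\ref{th:main} to measure the error made by replacing an
infectious period with an exponential one of the same mean.

\begin{corollary}[Error of the Markov approximation]\label{co:ratio}
Consider an SIS model whose infectious period $T>0$ has finite variance and
satisfies $\P(T\le\eta)>0$ for all $\eta>0$. Let $\lambda_{\exp}$ be the
threshold for an exponential period with the same mean. As $\kappa\to\infty$,
\[
\frac{\lambda_\pm}{\lambda_{\exp}}\longrightarrow
\begin{cases}
1&\text{if }2<\tau<5/2,\\[2pt]
\sqrt2\,\E T\big/\sqrt{\E T^2}&\text{if }\tau>5/2.
\end{cases}
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:main} to both models, with $B=\E T$ and $2A=\E T^2$.
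\end{proof}

For $\tau>5/2$, the limit is $\sqrt{2k/(k+1)}$ for an Erlang period with $k$
phases. It is $\sqrt2\,e^{-\sigma^2/2}$ for a log-normal period whose logarithm
has variance $\sigma^2$. Thus the Markov model can underestimate the limiting
threshold by a factor of at most $\sqrt2$, but it can overestimate it by an
arbitrarily large factor.

\begin{remark}[Fitting phase-type distributions]
Let $\tau>5/2$, and replace $T$ in Corollary~\ref{co:ratio} by a phase-type period
$T'$. The ratio of the new threshold to the old one tends to
$(\E T^2/\E T'^2)^{1/2}$. A fit is therefore asymptotically correct exactly when
it matches the second moment, and a single exponential phase can do that.
Closeness in distribution, the basis of the approximation in~\cite{NOPP}, is not
enough, even when the means are close as well. For example, mixing in an
exponential period of mean $n$ with probability $n^{-2}$ changes the law and the
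mean by $o(1)$, but adds $2+o(1)$ to the second moment. \oprocend
\end{remark}

\begin{remark}[Order and infectivity of the stages]
Let $\tau>5/2$, and take two consecutive exponential stages of mean $1$ with
infectivities $1$ and $1/2$. In either order $B=3/2$, so the mean-field
thresholds agree. By~\eqref{eq:matrix}, $A=1$ if the more contagious stage comes
first, and $A=5/4$ if it comes last. The exact thresholds therefore have limiting
ratio $\sqrt5/2$. Adding a non-contagious latent or vigilant state leaves $B$
unchanged and makes $A$ zero. By Theorem~\ref{th:main}(iii), this multiplies the
threshold by a factor that diverges with $\kappa$. The mean duration of the added
state may be arbitrarily small, provided it is fixed as $\kappa\to\infty$.
\oprocend
\end{remark}

\begin{remark}[Finite networks]
Fix $\kappa$, and start the epidemic from a uniformly chosen node of a
configuration model with i.i.d.\ degrees. Whether more than $k$ nodes are ever
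infected is determined within distance $k$ of that node. By local convergence,
the number of nodes ever infected is tight as the network grows if
$\lambda<\lambda_-$, and is not tight if $\lambda>\lambda_+$. We make no claim
about extinction times on finite networks. \oprocend
\end{remark}

\section{Conclusions}\label{se:concl}

We have determined which features of an infection set the exact epidemic
threshold on truncated power-law trees with a large cutoff, under
assumptions~(A1)--(A2). For degree exponents between $2$ and $5/2$ it is the mean
total infectivity, as mean-field theory predicts. Above $5/2$, when every stage
is contagious, it is the constant $A$ in~\eqref{eq:AB}, which measures how much
infection a hub can store in its neighbors. Three questions remain open: the
order of the threshold when there is a non-contagious stage, the boundary case
$\tau=5/2$, and the sharp constant for profiles that violate (A2), such as
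infectious periods bounded away from zero.

\end{document}
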